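# Information Complexity Is the Optimal Measure of Flatness

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a converse to the PAC-Bayesian account of flat minima. Consider any generalization bound that is computed from the training loss as a function of the weights, does not get worse when this function is lowered, and holds for all bounded losses and all learning algorithms. We show that there is a single prior, independent of the data and their distribution, under which information complexity minimization matches this bound on every loss landscape, up to a constant factor and a logarithmic term. Among such bounds, volume is therefore the optimal symmetric measure of flatness, and no function of the Hessian improves on the Occam factor. For deterministic weights, we show that a packing number determines the best guarantee that any flatness criterion can give. Weaker converses hold for Lipschitz losses and for nonmonotone bounds that evaluate the training loss at few points. As a consequence, the known failure of PAC-Bayes on threshold classifiers extends to every bound of the first kind.

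## 1 Introduction

A minimum of the training loss is expected to generalize if the loss stays low on a large region around it. This idea has produced many measures of flatness, including the volume of the region [1], the Occam factor [2], local entropy [3], the loss under Gaussian noise [4], and the worst loss in a ball [5, 6]. These measures have mostly been compared by experiment [7]. We ask which is best, and whether some measure not yet invented could be much better.

Let the hypothesis space $\mathcal W$ be a compact metric space, for instance a ball of weight vectors or any finite set. A *landscape* is a continuous function $g:\mathcal W\to[0,1]$. A learning problem consists of a distribution $\mu$ on a domain $\mathcal Z$ and a measurable loss $\ell$ such that every $\ell(\cdot,z)$ is a landscape. For a sample $S=(Z_1,\dots,Z_n)\sim\mu^{\otimes n}$, the true and empirical risks are the landscapes
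$$L_\mu(w)=\mathbb E_\mu[\ell(w,Z)],\qquad L_S(w)=\frac1n\sum_{i=1}^n\ell(w,Z_i).$$

Banerjee and Montúfar [8] derive many generalization bounds from Zhang's information exponential inequality [9]. They also interpret several searches for flat minima as *information complexity minimization* (ICM). Given a prior $Q$, ICM chooses a posterior $P$ attaining
$$\mathrm{OIC}^\beta=\inf_P\Big\{\mathbb E_P[L_S]+\frac{D(P\|Q)}{n\beta}\Big\}=-\frac1{n\beta}\ln\mathbb E_Q\big[e^{-n\beta L_S}\big].$$
Thus a low-loss region of large prior mass suffices for a guarantee. We prove that it is also necessary. Our argument makes no assumption about how a competing bound was derived: it constructs a prior from the fact that the bound is true.

**Summary of contributions.** Theorem 4 extracts a prior from an arbitrary valid, monotone bound. Theorem 5 deduces that ICM with this prior is as good as the bound on all landscapes simultaneously, up to a factor that Proposition 6 shows cannot be removed. Theorem 9 determines the optimal guarantee of every flatness criterion for deterministic weights. Theorem 10 treats regularity assumptions and nonmonotone bounds. Corollaries 11 and 12 establish the optimality of volume and of the Occam factor. Corollary 13 extends the failure of PAC-Bayes on thresholds [10], one of the negative results discussed at the end of [8], to all valid monotone bounds.

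## 2 Preliminaries

We write $\mathcal M(U)$ for the probability measures on $U$, and $\mathrm{kl}(q\|p)$ for the binary KL divergence. Put $\mathrm{kl}^{-1}(q,c)=\sup\{p\in[0,1]:\mathrm{kl}(q\|p)\le c\}$. The following facts, and the concentration inequalities used below, are standard [11, 12].

**Proposition 1** (Facts about the binary divergence).

1. $\mathrm{kl}(q\|p)\ge(\sqrt p-\sqrt q)^2$, and hence $\mathrm{kl}^{-1}(q,c)\le(\sqrt q+\sqrt c)^2$.
2. If $q\le p\le\frac12$, then $\mathrm{kl}(q\|p)\le4(\sqrt p-\sqrt q)^2$ and $\mathrm{kl}(0\|p)\le2p$.
3. Let $\bar X$ be the average of $n$ i.i.d. variables in $[0,1]$ with mean $p$. Then $e^{-n\,\mathrm{kl}(q\|p)}$ bounds $\Pr(\bar X\le q)$ for $q\le p$, and $\Pr(\bar X\ge q)$ for $q\ge p$.
4. If these variables are Bernoulli and $nq$ is an integer, then $\Pr(\bar X=q)\ge e^{-n\,\mathrm{kl}(q\|p)}/(n+1)$.

For $n\ge8$, the PAC-Bayes-kl inequality [13] states that, with probability at least $1-\delta$, every $P$ satisfies
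$$n\,\mathrm{kl}(\mathbb E_P[L_S]\,\|\,\mathbb E_P[L_\mu])\le D(P\|Q)+\ln(2\sqrt n/\delta).$$
The best risk bound it gives on a training landscape $g$ is
$$V_Q(g)=\inf_P\ \mathrm{kl}^{-1}\Big(\mathbb E_P[g],\ \frac{D(P\|Q)+\ln(2\sqrt n/\delta)}{n}\Big).\tag{1}$$
This is the guarantee of ICM with optimized temperature, because $\mathrm{kl}^{-1}(q,c)=\inf_{\beta>0}(1-e^{-\beta q-c})/(1-e^{-\beta})$ [14].

We also use the underlying argument in a simpler form. If $Q$ is supported on $\{L_\mu\ge b'\}$ and $\tau\le b'$, item 3 and Markov's inequality give
$$\Pr\big(Q\{L_S\le\tau\}\ge\kappa\big)\le\kappa^{-1}e^{-n\,\mathrm{kl}(\tau\|b')}.\tag{2}$$
Here $Q$ may depend on $\mu$, in which case we call it an *oracle prior*.

All our priors come from the minimax theorem.

**Lemma 2.** *Let $U\subseteq\mathcal W$ be closed and nonempty, let $(A_\alpha)$ be a family of closed subsets of $U$, and let $\kappa>0$. Either some $Q\in\mathcal M(U)$ has $Q(A_\alpha)\ge\kappa$ for all $\alpha$, or there is a random index $\alpha$, taking finitely many values, with $\Pr(w\in A_\alpha)<\kappa$ for all $w\in U$.*

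Proofs are collected in Appendix A.

## 3 Every flatness bound hides a prior

### 3.1 Certificates

We allow both the bound and the learning algorithm to use a random seed $R$, independent of $S$.

**Definition 3.** A *certificate* is a measurable function $B_R(g,P)\in[0,1]$ of a seed, a landscape and a posterior. The value $1$ makes no claim.

- It is *$(n,\delta)$-valid* if, for every learning problem and every algorithm $P=P(S,R)$,
$$\Pr\big(\mathbb E_P[L_\mu]>B_R(L_S,P)\big)\le\delta.$$
- It is *monotone* if $g\le g'$ implies $B_R(g,P)\le B_R(g',P)$.
- It *certifies $b$ on $g$ with probability $\gamma$* if some measurable map $R\mapsto P_R$ has $B_R(g,P_R)\le b$ on an event of probability at least $\gamma$. It does so *within* a set $A$ if also $P_R(A)=1$ on that event.

Monotonicity expresses the preference for flatness: widening or deepening a valley never hurts. The usual PAC-Bayesian bounds with a fixed prior are monotone, whichever divergence they use. This includes the Occam factor bound of [8], where the Hessian serves to choose $P$. Description-length bounds and bounds based on the largest loss in a neighborhood are also monotone. Deterministic weights correspond to point masses $P$, and the seed allows bounds for a single sampled network.

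### 3.2 A converse to the PAC-Bayesian inequality

Call $(t,p,\tau)$ *admissible* if $0\le t<p<\tau\le1$, $nt$ is an integer, and
$$n\,\mathrm{kl}(\tau\|p)\ge n\,\mathrm{kl}(t\|p)+\ln(16(n+1)).\tag{3}$$
The smallest such $\tau$ is roughly the reflection of $t$ about $p$.

**Theorem 4.** *Let $B$ be monotone and $(n,\delta)$-valid. Let $(t,p,\tau)$ be admissible, $0\le b<p$, and $4\delta\le\gamma\le1$. For every nonempty closed $U\subseteq\mathcal W$ there is a prior $Q\in\mathcal M(U)$ such that*
$$Q\{g\le\tau\}\ \ge\ \kappa:=\frac{\gamma(p-b)}{8\delta(n+1)}\,e^{-n\,\mathrm{kl}(t\|p)}\tag{4}$$
*for every landscape $g$ on which $B$ certifies $b$ within $U\cap\{g\ge t\}$ with probability $\gamma$.*

Take $U=\mathcal W$, $\gamma=1$ and $p=b+1/n$. Then (4) reads
$$\ln\frac1{Q\{g\le\tau\}}+\ln\frac1\delta\ \le\ n\,\mathrm{kl}(t\|p)+O(\ln n).$$
Apart from the change of level from $t$ to $\tau$ and the logarithmic term, this is exactly what the PAC-Bayes-kl inequality requires in order to certify risk $p$ for the prior conditioned on the low-loss region.

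The idea of the proof is as follows. If no prior works, Lemma 2 supplies many certified landscapes whose valleys hardly overlap. We place all these valleys in one learning problem and let an independent coin determine the loss in each. Some coin is lucky on the sample, and the training landscape then lies below the corresponding certified landscape everywhere. Monotonicity forces the certificate to repeat its claim, which is now false.

### 3.3 Optimality of information complexity minimization

Mixing the priors of Theorem 4 gives our main result.

**Theorem 5.** *Let $n\ge8$ and $\delta\le\frac18$, and let $B$ be monotone and $(n,\delta)$-valid. There is a prior $Q$, depending only on $B$, $n$ and $\delta$, with the following property. If $B$ certifies $b\le\frac12-\frac2n$ on a landscape $g$ with probability $\frac12$, and $m=\min g$, then*
$$\sqrt{V_Q(g)}-\sqrt m\ \le\ 5\big(\sqrt b-\sqrt m\big)+12\sqrt{\frac{\ln n}{n}}.\tag{5}$$

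No constant depends on $\mathcal W$. The square-root scale covers both slow and fast rates. In general, (5) gives
$$V_Q(g)-m=O\Big(b-m+\sqrt{\tfrac{m\ln n}n}+\tfrac{\ln n}n\Big),$$
and for a model that interpolates the data it gives $V_Q(g)=O(b+\frac{\ln n}n)$.

Some loss in these theorems is unavoidable, because a monotone bound can exploit the approximate symmetry of the empirical process.

**Proposition 6.** *Let $|\mathcal W|=N\ge2$ and fix $t<\tau$. With probability at least $1-\delta$, if $\max L_S\le\tau$, then every $w$ with $L_S(w)\le t$ satisfies*
$$L_\mu(w)\le\frac{t+\tau}2+\Big(\frac{\ln N}n\Big)^{2/3}+\sqrt{\frac{\ln(1/\delta)}{2n}}.$$
*Consequently, the reflected level in Theorem 4 is asymptotically optimal for small gaps, and the factor $5$ in (5) cannot be replaced by any constant below $2$.*

**Remark 7** (Networks suffice). For $\mathcal W\subset\mathbb R^k$, Theorems 4 and 5 need validity only for the ramp loss of one-filter convolutional networks
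$$f_w(x)=c\sum_j\tanh(\langle w,x_j\rangle+x'_j).$$
Here the scale $c$ and the number of input patches $(x_j,x_j')$ are arbitrary.

**Remark 8** (Related work). Blum and Langford [15], like [8], derive a list of known bounds from one principle. Langford [16] proves tightness of the Occam bound for a given prior. The optimality results in [17, 18] concern bounds obtained from one proof template. Counterexamples to particular sharpness measures appear in [19, 20, 21], and [22] shows that bounds cannot be uniformly tight in overparameterized settings. Our theorems quantify over all valid monotone functions of the landscape and identify an optimal family.

Two ingredients have precedents. Planting independent coins is a standard way to create bad empirical minimizers [23]. Priors obtained by linear programming duality are central to the theory of pure private learning [24, 25, 26].

## 4 Oracle priors

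Theorem 5 matches the value of a certificate, but it may change the predictor. Oracle priors let us keep the predictor.

To see this, take $U=\{L_\mu\ge b'\}$ in Theorem 4, where $b'\ge\tau$ and $n\,\mathrm{kl}(\tau\|b')\ge\ln\frac1{\kappa\delta}$. By (2), the landscape $L_S$ satisfies (4) with probability at most $\delta$. So the existence of these priors already implies the claims $B\le b$ about single networks with training loss at least $t$, with $b$ relaxed to $b'$ and failure probability $\delta+\gamma$. For deterministic weights, this equivalence leads to a formula.

### 4.1 The exact power of a flatness criterion

Fix $t$ with $nt$ an integer. A *flatness criterion* is any nonempty set $\mathcal C$ of pairs $(w,g)$, where $g$ is a landscape with $g(w)=t$. A point $w$ is *$\mathcal C$-flat* for $S$ if $L_S\le g$ for some $(w,g)\in\mathcal C$.

Let $b^*$ be the infimum of those $b$ such that, in every learning problem, all $\mathcal C$-flat points have true risk at most $b$ on an event of probability at least $1-\delta$. This is the best guarantee that the criterion can support.

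For $\tau\in[t,1]$, let $N(\tau)$ be the supremum of the sizes of families $(w_i,g_i)\in\mathcal C$ with $g_i(w_j)>\tau$ for all $i\ne j$. It counts flat minima that lie outside each other's valleys. Put
$$\Gamma=\inf_{\tau\in[t,1]}\Big\{\sqrt\tau-\sqrt t+\sqrt{\frac{\ln N(\tau)}n}\Big\}.$$

**Theorem 9.** *Let $\delta\le\frac12$. For every $\tau\in[t,1]$,*
$$b^*\le\mathrm{kl}^{-1}\Big(\tau,\ \frac1n\ln\frac{2N(\tau)}\delta\Big).\tag{6}$$
*Moreover, if $b^*<\frac12$, then*
$$\frac\Gamma5-\frac25\sqrt{\frac{\ln(16(n+1))}n}\ \le\ \sqrt{b^*}-\sqrt t\ \le\ \Gamma+\sqrt{\frac{\ln(2/\delta)}n}.$$

Bound (6) concerns the unperturbed weights and involves no smoothness constant. Its prior comes from the relation between fractional domination and independence in digraphs [27].

As an example, let $\mathcal C$ consist of all pairs with $g=t$ on the closed ball of radius $r$ around $w$. This is the worst-case criterion of [5, 6]. For $\tau<1$, $N(\tau)$ is the $r$-packing number of $\mathcal W$. On a ball of radius $r_0$ in $\mathbb R^k$, it lies between $(r_0/r)^k$ and $(1+2r_0/r)^k$. A complexity term of order $k\ln(r_0/r)$ is therefore unavoidable for this criterion.

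### 4.2 Regular losses and nonmonotone bounds

We next relax each hypothesis of Theorem 4 in turn, at a polynomial cost in the accuracy.

First, call $B$ *valid on $\mathcal F$* if it is valid for the problems whose losses $\ell(\cdot,z)$ all lie in a class $\mathcal F$. We consider classes that contain the constant $1$ and are closed under pointwise minima. Examples are the landscapes with a given Lipschitz, Hölder or semiconcavity constant.

Second, we can replace monotonicity by a limit on how much of the landscape is read. Call $B$ *$(M,\eta)$-local* if, for each $(R,g,P)$, there is a measurably chosen set $T$ of at most $M$ points such that
$$|g'-g|\le\eta\text{ on }T\quad\Longrightarrow\quad B_R(g',P)\le B_R(g,P)+\eta.$$
Such a bound may reward sharpness as well as flatness.

For landscapes $f$ and $g$, say that $g$ *misleads $B$ about $f$* if some measurable $R\mapsto P_R$ satisfies $B_R(g,P_R)\le\mathbb E_{P_R}[f]-3\eta$ with probability at least $4\delta$.

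**Theorem 10.** *Let $\eta\in(0,1)$, and assume one of the following.*

*(a) $B$ is monotone and $(n,\delta)$-valid on a class $\mathcal F\ni1$ closed under minima. Put $M=0$ and $A_f(g)=\{g\le f-\eta\}$.*

*(b) $B$ is $(M,\eta)$-local and $(n,\delta)$-valid. Let $\mathcal F$ contain all landscapes, and put $A_f(g)=\{|g-f|\ge\eta\}$.*

*Then for every landscape $f$ there is a prior $Q_f$ such that*
$$Q_f(A_f(g))\ \ge\ \kappa_\eta:=\frac{\eta^n}{2(M+1/\eta)}$$
*for all $g\in\mathcal F$ that mislead $B$ about $f$.*

*Conversely, suppose a certificate $B$ admits such priors. Then $B+3\eta$ fails with probability at most $5\delta$ at every sample size $n'\ge\frac1{2\eta^2}\ln\frac2{\kappa_\eta\delta}$, in every problem whose training landscapes lie in $\mathcal F$.*

At fixed accuracy and confidence, every such bound therefore follows from an oracle-prior argument with $O(n+\ln(M+1))$ examples, for the same posterior.

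In case (a) we also obtain a fixed prior by taking the constant landscape $f=b+3\eta\le1$. It satisfies $Q\{g\le b+2\eta\}\ge\eta^{n+1}/2$ for every $g\in\mathcal F$ on which $B$ certifies $b$ with probability $4\delta$.

## 5 What flatness can certify

### 5.1 Volume and the Occam factor

If a bound depends on the shape of the landscape and not on its position, we can identify its prior.

**Corollary 11.** *In Theorem 5, suppose a compact group acts continuously and transitively on $\mathcal W$. Suppose also that, for each $b$, the set of landscapes on which $B$ certifies $b$ with probability $\frac12$ is invariant. Then (5) holds with $Q$ equal to the invariant probability measure.*

On a sphere or a torus, the optimal symmetric measure of flatness is thus the volume of the low-loss region, the quantity proposed in [1].

The next result concerns measures based on curvature. For $H\succeq0$, put
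$$g_{w,H}(v)=\min\big\{1,\tfrac12(v-w)^\top H(v-w)\big\}.$$

**Corollary 12.** *Let $\mathcal W\subset\mathbb R^k$ be the centered ball of radius $\sqrt{k/\lambda}$. Let $B$ be monotone and $(n,\delta)$-valid, with $n\ge50$ and $\delta\le\frac18$. If $B$ certifies $b\le\frac1{10}$ on $g_{w,H}$ with probability $\frac12$ for every $w\in\mathcal W$, then*
$$\frac12\ln\det\Big(I_k+\frac n\lambda H\Big)\ \le\ 8nb+8\ln n.$$

The left side is the negative log-Occam factor in the bound of [8], at $\beta=1$. So no valid monotone bound whose value depends only on $H$ can improve on this term by more than a constant factor and a logarithmic term. In particular, neither the rank of $H$ nor its effective dimension can replace it. Both stay bounded when a single eigenvalue tends to infinity.

### 5.2 Learning does not imply certifiable flatness

A binary class has Littlestone dimension at least $d$ if there is a complete binary tree of depth $d$, with instances at its nodes and the two labels on each node's outgoing edges, in which every root-to-leaf path is realized by the class.

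**Corollary 13.** *Let $B$ be monotone and $(n,\delta)$-valid, with $n\ge2000$ and $\delta\le\frac1{16}$. Fix a loss, a family $\mathcal D$ of distributions, and $b\le\frac1{100}$. Suppose that for each $\mu\in\mathcal D$, some algorithm achieves $B_R(L_S,P)\le b$ with probability at least $\frac12$. Then one prior satisfies*
$$Q\{L_\mu\le\tfrac14\}\ \ge\ \frac{e^{-2nb-2}}{12n(n+1)}\qquad\text{for all }\mu\in\mathcal D.\tag{7}$$
*Suppose further that $\ell(w,(x,0))+\ell(w,(x,1))\ge1$ for all $w,x$, and that $\mathcal D$ contains the realizable distributions of a class of Littlestone dimension at least $d$. Then*
$$d\le16nb+21\ln n.$$

The condition on the loss covers the 0-1, ramp and sigmoid losses, and the model need not be related to the class. Thresholds on the real line have VC dimension one and infinite Littlestone dimension. Hence, whatever the architecture, no valid monotone bound certifies small risk on all threshold problems.

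Property (7) is a probabilistic representation, the notion that characterizes pure private learning [24]. Its relation to Littlestone dimension is due to [25], and its relation to fixed-prior PAC-Bayes is due to [28]. The new step is that an arbitrary flatness bound forces it.

## 6 Discussion

Information complexity minimization is optimal, up to constants and logarithmic terms, among valid monotone bounds computed from the loss landscape. All these bounds share one obstruction: a random landscape under which every fixed hypothesis has low loss only with exponentially small probability. Within this family, substantial progress must come from a better prior.

The theorems also show where other improvements can come from. They do not cover bounds that inspect per-example losses, that hold only for one optimizer, or that use properties of an architecture not preserved by minima. Nonmonotone bounds, which include many based on private data-dependent priors, are covered only under the locality assumption of Theorem 10. The best constant in (5), which lies between $2$ and $5$, remains open.

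## A Proofs

### A.1 Proofs for Section 2

*Proof of Proposition 1.* Items 1, 3 and 4 are the Hellinger bound, the Chernoff–Hoeffding bound and the type bound. For item 2,
$$\mathrm{kl}(q\|p)=\int_q^p\frac{x-q}{x(1-x)}\,dx\le\int_q^p\frac{4(\sqrt x-\sqrt q)}{\sqrt x}\,dx=4(\sqrt p-\sqrt q)^2.$$
When $q=0$, the first integrand is at most $2$. ∎

*Proof of Lemma 2.* The sets $\{Q:Q(A_\alpha)\ge\kappa\}$ are closed in the weakly compact space $\mathcal M(U)$. If their intersection is empty, then so is the intersection of finitely many of them. The corresponding sets $A_\alpha$ partition $U$ into finitely many cells.

Consider the finite game in which one player picks a cell, the other picks one of these sets, and the payoff is $1$ if the set contains the cell and $0$ otherwise. Its value is less than $\kappa$. An optimal mixed strategy of the second player is the required random index. ∎

### A.2 Proofs for Section 3

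The following construction places many landscapes in one learning problem.

**Lemma 14.** *Let $(t,p,\tau)$ be admissible and $x\in(0,1]$. Put*
$$a=\Pr(\mathrm{Bin}(n,p)\le nt),\qquad N=\lceil x/a\rceil,\qquad\mu=\mathrm{Bernoulli}(p)^{\otimes N}.$$
*There are an event $E$ with $\Pr(E)>x/2$ and an index $J$, both determined by $S$ alone, with the following property. Given landscapes $g_1,\dots,g_N$ and $\varepsilon>0$, put $d_i=\prod_{j\ne i}(g_j-\tau)_+$. Then there is a loss such that:*

1. *on $E$, we have $L_S\le g_J$ everywhere;*
2. *for every $i$, we have $L_\mu\ge p\min\{1,d_i/\varepsilon\}$ on $\{g_i\ge t\}$.*

*Proof.* Let $\bar z_i$ be the sample mean of coordinate $i$. Let $J$ be the first index minimizing it, and let
$$E=\{\min_i\bar z_i\le t\}\cap\{\max_i\bar z_i\le\tau\}.$$
The first event has probability at least $1-e^{-x}\ge(1-1/e)x$. By item 4 of Proposition 1,
$$N\le2/a\le2(n+1)e^{n\,\mathrm{kl}(t\|p)}.$$
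Item 3, condition (3) and a union bound then show that the second event has probability at least $7/8$. Both events are decreasing in the independent coins. Harris's inequality therefore gives $\Pr(E)\ge\frac78(1-1/e)x>x/2$.

Put $c_i=\min\{1,g_i/t\}$, with $c_i=1$ if $t=0$, and define
$$\ell(w,z)=\frac{\sum_id_i(w)c_i(w)z_i}{\max\{\varepsilon,\sum_id_i(w)\}}.$$
This loss is continuous in $w$ and takes values in $[0,1]$.

Suppose $E$ holds. If $g_J(w)>\tau$, then $L_S(w)\le\max_i\bar z_i<g_J(w)$. If $g_J(w)\le\tau$, then $d_i(w)=0$ for all $i\ne J$, so $L_S(w)\le c_J(w)t\le g_J(w)$. This proves claim 1.

For claim 2 we may assume $d_i(w)>0$. Then $g_j(w)>\tau>t$ for all $j\ne i$. Since also $g_i(w)\ge t$, every $c_j(w)$ equals $1$. Hence $L_\mu(w)=p\min\{1,\sum_jd_j(w)/\varepsilon\}$, which proves the claim. ∎

*Proof of Theorem 4.* Let $\mathcal G$ be the set of landscapes in the statement. For each $g\in\mathcal G$, fix a witnessing map $R\mapsto P_R^g$. Call $R$ *good for $g$* if $B_R(g,P^g_R)\le b$ and $P^g_R$ is carried by $U\cap\{g\ge t\}$. This event has probability at least $\gamma$.

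Suppose that no prior satisfies (4). Apply Lemma 2 to the sets $U\cap\{g\le\tau\}$. It gives a finitely supported law $\nu$ on $\mathcal G$ with
$$\nu\{g:g(w)\le\tau\}<\kappa\qquad\text{for all }w\in U.\tag{8}$$
Use Lemma 14 with $x=4\delta/\gamma$. By item 4 of Proposition 1,
$$(N-1)\kappa\le\frac{x\kappa}a\le\frac{p-b}2.$$
Draw $g_1,\dots,g_N$ independently from $\nu$, and independently of $(S,R)$. Consider the algorithm $P=P_R^{g_J}$.

Condition on $S$, on $g_J$, and on a seed $R$ that is good for $g_J$. The posterior $P$ is now fixed and carried by $U$, while the other landscapes still have law $\nu$. By (8),
$$\mathbb E\big[P\{d_J=0\}\big]\le\sum_{j\ne J}\int\Pr(g_j(w)\le\tau)\,P(dw)\le\frac{p-b}2.$$
So $P\{d_J=0\}<p-b$ with conditional probability at least $\frac12$. In that case,
$$p\,P\{d_J>0\}>p-p(p-b)\ge b.$$
It follows that, with probability greater than $\frac x2\cdot\gamma\cdot\frac12=\delta$, the event $E$ holds, $R$ is good for $g_J$, and $p\,P\{d_J>0\}>b$.

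As $\varepsilon\downarrow0$, the function $\min\{1,d_J/\varepsilon\}$ increases to the indicator of $\{d_J>0\}$. For some fixed $\varepsilon>0$, the probability therefore still exceeds $\delta$ when the last condition is replaced by
$$p\,\mathbb E_P[\min\{1,d_J/\varepsilon\}]>b.$$
Fix a tuple $(g_1,\dots,g_N)$ for which this probability, now over $(S,R)$ alone, exceeds $\delta$. Take the corresponding loss from Lemma 14. On the event just described, monotonicity and the two claims of the lemma give
$$B_R(L_S,P)\le B_R(g_J,P)\le b<\mathbb E_P[L_\mu].$$
This contradicts validity. ∎

*Proof of Theorem 5.* Put $r_1^2=\frac1n\ln(16(n+1))$. For $t<p\le\frac12$ with $nt$ an integer, define
$$\Delta=\sqrt p-\sqrt t,\qquad\sqrt\tau=\sqrt p+2\Delta+r_1.\tag{9}$$
By Proposition 1, $\mathrm{kl}(t\|p)\le4\Delta^2$, and $(t,p,\tau)$ is admissible whenever $\tau\le1$.

For integers $0\le i\le j\le n/2-1$, take $t=i/n$ and $p=(j+1)/n$. If $\tau\le1$, let $Q_{ij}$ be the prior of Theorem 4 for the value $j/n$, with $U=\mathcal W$ and $\gamma=\frac12$. Otherwise let $Q_{ij}$ be arbitrary. Let $Q$ be the uniform mixture of these priors, of which there are at most $n^2$.

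Now let $g$ and $b$ be as in the statement. Validity for the problem $\ell(\cdot,z)\equiv g$ gives $m\le b$. We may therefore choose $i=\lfloor nm\rfloor$ and $j=\lceil nb\rceil$. Then $\{g\ge t\}=\mathcal W$.

If $\tau\le1$, the posterior $P=Q(\cdot\mid g\le\tau)$ has $\mathbb E_P[g]\le\tau$. By (4),
$$D(P\|Q)+\ln\frac{2\sqrt n}\delta\le4n\Delta^2+nr_2^2,\qquad r_2^2=\frac1n\ln\big(32n^{7/2}(n+1)\big).$$
Item 1 of Proposition 1 gives
$$\sqrt{V_Q(g)}\le\sqrt\tau+2\Delta+r_2=5\sqrt p-4\sqrt t+r_1+r_2.$$
This also holds trivially if $\tau>1$.

Finally, $\sqrt p\le\sqrt b+\sqrt{2/n}$ and $\sqrt t\ge\sqrt m-\sqrt{1/n}$. For $n\ge8$, we have $(5\sqrt2+4)/\sqrt n+r_1+r_2\le12\sqrt{\ln n/n}$. This proves (5). ∎

*Proof of Proposition 6.* Let $\varepsilon$ be the sum of the last two terms of the bound, and let $U=\{L_\mu>\frac{t+\tau}2+\varepsilon\}$. We may assume $U\ne\emptyset$. Put $Y_\pm=\max_U\pm(L_S-L_\mu)$. A failure of the bound implies $Y_--Y_+>2\varepsilon$.

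We compare the two means by Lindeberg's method, as in [29]. The function $F(y)=s^{-1}\ln\sum_{w\in U}e^{sy_w}$ lies between $\max y$ and $\max y+\frac{\ln N}s$. Its third derivative in a direction $h$ is $s^2$ times a third central moment of the coordinates of $h$. For $\|h\|_\infty\le1/n$, this is at most $2s^2/n^3$ in absolute value.

The vector $L_S-L_\mu$ is a sum of $n$ independent centered vectors of sup-norm at most $1/n$. Change their signs one at a time. Each change preserves the first two moments, so by Taylor's theorem it moves $\mathbb EF$ by at most $2s^2/(3n^3)$. With $s=(n^2\ln N)^{1/3}$, we get
$$\mathbb E[Y_--Y_+]\le\frac{\ln N}s+\frac{2s^2}{3n^2}\le2\Big(\frac{\ln N}n\Big)^{2/3}.$$
McDiarmid's inequality, with differences $2/n$, now proves the bound.

For the consequences, take $t=\frac14$, $\tau=t+2u$ and $N=\lceil\exp(nu^{7/4})\rceil$. Let $n\to\infty$ along multiples of $4$, and then let $u\to0$. Let $g_w$ equal $t$ at $w$ and $\tau$ elsewhere. The bound is monotone, and it certifies $b=t+u+o(u)$ on every $g_w$.

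For any prior, some $w$ has $Q\{g_w<\tau\}\le1/N$. The right side of (4), with $p=b+1/n$, is $e^{-O(nu^2)}$, which is much larger. So (4) fails at every level below $\tau=2b-t+o(u)$.

For the same $w$, a posterior with mass $y$ at $w$ has $\mathbb E_P[g_w]=\tau-2uy$ and $D(P\|Q)\ge y\ln N-\ln2$. For small $u$, we have $\mathrm{kl}(\tau-2uy\,\|\,\tau)\le yu^{7/4}$ for all $y\in[0,1]$. Hence $V_Q(g_w)\ge\tau$. Since $(\sqrt\tau-\sqrt t)/(\sqrt b-\sqrt t)\to2$, the last claim follows. ∎

*Proof of Remark 7.* The counterexample in Theorem 4 has a finite domain $\mathcal Z$. It remains a counterexample if $\ell$ is replaced by any $\ell'$ with $\ell-\varepsilon'\le\ell'\le\ell$, for small enough $\varepsilon'$.

Linear combinations of the functions $w\mapsto\tanh(\langle w,x_j\rangle+x'_j)$ are uniformly dense in $C(\mathcal W)$ [30]. We may take rational coefficients with a common denominator $1/c$. Repeating and negating patches absorbs the numerators, and zero patches equalize the input lengths. So for each $z$ there is an input $x$ with
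$$\ell(w,z)-\varepsilon'\le1-f_w(x)\le\ell(w,z)\qquad\text{for all }w.$$
The ramp loss at label $+1$ clips $1-f_w(x)$ to $[0,1]$, which preserves both inequalities. ∎

### A.3 Proofs for Section 4

*Proof of Theorem 9.* Let $b'$ be the right side of (6). We may assume $b'<1$, so that $N=N(\tau)$ is finite and $n\,\mathrm{kl}(\tau\|b')=\ln(2N/\delta)$. Fix a learning problem and put $U=\{L_\mu\ge b'\}$, which we may assume is nonempty.

We claim that some $Q\in\mathcal M(U)$ satisfies $Q\{g\le\tau\}\ge\frac1{2N}$ for all $(w,g)\in\mathcal C$ with $w\in U$. Otherwise, Lemma 2 gives a finitely supported law on these pairs such that two independent draws satisfy
$$\Pr(g(w')\le\tau)<\frac1{2N}.$$
Join two pairs by an edge if $g(w')\le\tau$ or $g'(w)\le\tau$. This graph has independence number at most $N$. By the Motzkin–Straus theorem [31], two i.i.d. vertices of such a graph are equal or adjacent with probability at least $1/N$. Equal pairs also satisfy $g(w')=t\le\tau$. Symmetry then gives $\Pr(g(w')\le\tau)\ge\frac1{2N}$, a contradiction.

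If $U$ contains a $\mathcal C$-flat point, then $Q\{L_S\le\tau\}\ge\frac1{2N}$. By (2), this has probability at most $\delta$. This proves (6). The upper bound in terms of $\Gamma$ follows from item 1 of Proposition 1.

For the lower bound, the problem $\ell(\cdot,z)\equiv g$ with $(w,g)\in\mathcal C$ shows that $b^*\ge t$. Take $p\in(b^*,\frac12]$ and define $\Delta$ and $\tau$ by (9). If $\tau>1$, then $N(1)=1$ gives $\Gamma\le1-\sqrt t\le3\Delta+r_1$.

Suppose $\tau\le1$, and let $a$ be as in Lemma 14. If $N(\tau)\ge\lceil1/a\rceil$, apply that lemma with $x=1$ to a family of this size, taking $\varepsilon=\min_id_i(w_i)>0$. With probability greater than $\frac12$, the point $w_J$ is $\mathcal C$-flat and has risk at least $p>b^*$. This is impossible. Hence
$$N(\tau)\le1/a\le(n+1)e^{4n\Delta^2},$$
and so $\Gamma\le5\Delta+2r_1$. Letting $p\downarrow b^*$ completes the proof. ∎

*Proof of Theorem 10.* Fix $f$ and suppose that no prior works. By Lemma 2, there is a finitely supported law on the misleading landscapes in $\mathcal F$ with $\Pr(w\in A_f(g))<\kappa_\eta$ for all $w$. Draw $N=\lceil\eta^{-n}\rceil$ independent landscapes $g_i$ from it, and let $\mu=\mathrm{Bernoulli}(\eta)^{\otimes N}$.

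With probability at least $1-1/e>\frac12$, some coordinate equals $1$ in all $n$ examples. Let $J$ be the first such coordinate. The algorithm outputs the posterior $P$ witnessing that $g_J$ misleads $B$. With conditional probability at least $4\delta$,
$$B_R(g_J,P)\le\mathbb E_P[f]-3\eta.\tag{10}$$

Put $O=\bigcup_{j\ne J}A_f(g_j)$. In case (b), let $T$ be the set of points associated with $(R,g_J,P)$. In case (a), let $T=\emptyset$. Given $S$, $R$ and $g_J$, each point lies in $O$ with probability at most $\eta^{-n}\kappa_\eta$. By Markov's inequality and a union bound,
$$P(O)<\eta\quad\text{and}\quad T\cap O=\emptyset\tag{11}$$
hold with conditional probability at least $1-\eta^{-n}\kappa_\eta(1/\eta+M)=\frac12$.

We can therefore fix a tuple $(g_i)$ for which, with probability greater than $\delta$, the index $J$ exists and (10) and (11) hold. It remains to define a loss for which $B$ fails on this event.

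*Case (a).* Let $\ell(\cdot,z)$ be the minimum of $1$ and all $g_i$ with $z_i=1$. It belongs to $\mathcal F$, and $L_S\le g_J$. Outside $O$, the loss is at least $f-\eta$ whenever $z_J=0$. Hence $L_\mu\ge f-2\eta$ there, and
$$\mathbb E_P[L_\mu]>\mathbb E_P[f]-3\eta\ge B_R(g_J,P)\ge B_R(L_S,P).$$

*Case (b).* Put $h_i=\operatorname{sign}(g_i-f)(|g_i-f|-\eta)_+$. This function is continuous and vanishes outside $A_f(g_i)$. Moreover, $f+h_i$ takes values in $[0,1]$ and is within $\eta$ of $g_i$. Let $\ell(\cdot,z)$ be $f+\sum_iz_ih_i$, clipped to $[0,1]$.

Outside $O$, we have $L_S=f+h_J$ and $L_\mu\ge f-\eta$. In particular, $|L_S-g_J|\le\eta$ on $T$. By locality,
$$\mathbb E_P[L_\mu]>\mathbb E_P[f]-2\eta\ge B_R(g_J,P)+\eta\ge B_R(L_S,P).$$

In both cases validity is contradicted.

For the converse, take $f=L_\mu$ and a sample of size $n'$. Hoeffding's and Markov's inequalities give
$$\Pr\big(Q_f\{|L_S-f|\ge\eta\}\ge\kappa_\eta\big)\le\frac{2e^{-2n'\eta^2}}{\kappa_\eta}\le\delta.$$
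Outside this event, $L_S$ does not mislead $B$ about $f$. The conditional probability over $R$ that $B+3\eta$ fails is then less than $4\delta$. ∎

### A.4 Proofs for Section 5

*Proof of Corollary 11.* The proof of Theorem 5 uses $Q_{ij}$ only for landscapes with $\min g\ge i/n$ on which $B$ certifies $j/n$ with probability $\frac12$. This set is invariant. So every translate of $Q_{ij}$ satisfies (4) on it, and so does the Haar average of these translates. By transitivity, that average is the invariant probability measure. ∎

The remaining proofs use Theorem 4 with $U=\mathcal W$, $t=0$ and $p=b+1/n$. Put
$$\tau_b=6b+\frac{6+2\ln(16(n+1))}n,\qquad\kappa_b=\frac{e^{-2nb-2}}{2n(n+1)}.$$
Under the hypotheses of either corollary, $p\le\frac12$ and $\tau_b<1$. Proposition 1 gives $\mathrm{kl}(0\|p)\le2p$ and
$$\mathrm{kl}(\tau_b\|p)\ge(\sqrt{\tau_b}-\sqrt p)^2\ge\frac{\tau_b}2-p=2p+\frac{\ln(16(n+1))}n.$$
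Thus $(0,p,\tau_b)$ is admissible. For each $\gamma\in[4\delta,1]$ we obtain a prior with
$$Q\{g\le\tau_b\}\ge\kappa_b\tag{12}$$
whenever $B$ certifies $b$ on $g$ with probability $\gamma$.

*Proof of Corollary 12.* Use (12) with $\gamma=\frac12$, and draw $w\sim\mathcal N(0,\lambda^{-1}I_k)$. The median of $\chi_k^2$ is less than $k$, so $w\in\mathcal W$ with probability at least $\frac12$. Fubini's theorem, Markov's inequality and a Gaussian integral give
$$\frac{\kappa_b}2\le\sup_v\Pr\Big(\tfrac12(v-w)^\top H(v-w)\le\tau_b\Big)\le e^{n\tau_b}\det\Big(I_k+\frac n\lambda H\Big)^{-1/2}.$$
Taking logarithms,
$$\frac12\ln\det\Big(I_k+\frac n\lambda H\Big)\le8nb+8+2\ln(16(n+1))+\ln(4n(n+1)).$$
For $n\ge50$, the right side is at most $8nb+8\ln n$. ∎

*Proof of Corollary 13.* Use (12) with $\gamma=\frac14$, and fix $\mu\in\mathcal D$. With probability at least $\frac13$ over $S$, the algorithm succeeds with conditional probability at least $\frac14$ over $R$. Hence
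$$\mathbb E\big[Q\{L_S\le\tau_b\}\big]\ge\kappa_b/3.$$
The hypotheses on $n$ and $b$ give $\tau_b\le\frac18$ and $e^{-n/32}\le\kappa_b/6$. By Hoeffding's inequality, the points with $L_\mu>\frac14$ contribute at most $e^{-n/32}$ to this expectation. Therefore $Q\{L_\mu\le\frac14\}\ge\kappa_b/6$, which is (7).

Now follow a uniformly random path in a shattered tree of depth $d$, and let $\mu$ be uniform on its labeled examples. For fixed $w$, each successive loss lies in $[0,1]$ and has conditional mean at least $\frac12$. The Azuma–Hoeffding inequality gives $\Pr(L_\mu(w)\le\frac14)\le e^{-d/8}$. Averaging (7) over the path yields $\kappa_b/6\le e^{-d/8}$. For $n\ge2000$, it follows that
$$d\le16nb+16+8\ln(12n(n+1))\le16nb+21\ln n.\qquad∎$$
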